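# An Exact Formula for the Information That Second Moments Can Capture

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian lower bounds on mutual information, and on the Information Bottleneck (IB) curve, transform the data and then measure dependence by second moments. Painsky and Tishby asked how much of the information can be captured in this way. We determine the optimum of the underlying Shannon lower bound for an arbitrary joint distribution, allowing randomized transformations of any dimension that act on any number of independent samples. The optimum is exactly additive, so joint processing of samples gains nothing. For a finite alphabet it is the value of a concave program built from the non-linear canonical correlations. It is also the exact limit of Gaussianizing one variable with a shared random seed, and it bounds every scheme that Gaussianizes both. It equals the mutual information precisely when, given the common part of the two variables, the transformed one is equivalent to an observation in additive Gaussian noise. The correlation objective of Painsky and Tishby behaves differently. For conditionally i.i.d. views it is additive up to maximal correlation $1/2$, and this threshold is sharp.

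## 1. Introduction

Linear methods are exact for Gaussian data, so it is natural to transform other data until they apply. The IB problem (Tishby et al., 1999) is a case in point. Given a pair $(X,Y)$, it asks for the curve

$$\mathrm{IB}(R)=\sup\{I(T;Y):\ T-X-Y,\ I(T;X)\le R\}.$$

This curve is hard to evaluate in general, but it has a closed form for jointly normal variables (Chechik et al., 2005).

Painsky and Tishby (2017) proposed to map $X$ and $Y$ separately to normal vectors and to apply the Gaussian solution to their covariance matrix. This bounds both $I(X;Y)$ and the IB curve from below. They presented the method as an extension of the Shannon lower bound, and asked how much of the information can be moved into second moments. They gave a locally convergent algorithm and an upper bound by non-linear Canonical Correlation Analysis (CCA).

There are two obstacles to an exact answer. First, the optimization over transformations is not convex. Second, a fundamental limit must allow many samples to be transformed together. A block of $n$ samples has exponentially many canonical components, and the central limit theorem and random coding both supply nearly Gaussian features that no single sample has.

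In this work we remove both obstacles for the optimized Shannon lower bound $S(X;Y)$, which dominates the bound of Painsky and Tishby. Our main result (Theorem 6) implies that

$$S(X^n;Y^n)=n\,S(X;Y)$$

for every joint distribution and every $n$. Theorem 5 evaluates the right-hand side by a concave program. For example, let $X$ be a balanced binary label, let $Y$ be arbitrary, and let $\rho$ be their maximal correlation. Then the limit is

$$S(X;Y)=\sup_{h\ge0}\Big\{\log\big(2\Phi(h)\big)-\frac{1-\rho^2}{2\rho^2}\,h^2\Big\}. \tag{1}$$

We further show that exactly normal vectors attain $S$ with the help of a shared seed (Theorem 9), and we identify all sources for which $S=I$ (Theorem 10).

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 treats a single sample and Section 5 treats blocks. Section 6 returns to the IB curve.

## 2. Related work

Rey and Roth (2012) extend the Gaussian IB solution to Gaussian copulas. Painsky and Tishby (2017) drop this assumption and optimize the bound of Cardoso (2003) over transformations. Their upper bound uses the non-linear CCA of Breiman and Friedman (1985). Butakov et al. (2024) learn the transformations with normalizing flows. None of these works determines the optimal value for a general source.

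The Shannon lower bound is also the variational bound of Barber and Agakov (2003) with a Gaussian decoder of constant covariance. Our results therefore give the limit of that method over all representations of the decoded variable. To our knowledge, neither its additivity nor a formula for it was known.

Our proof uses concavity in a Gram matrix. For the mutual information of a Gaussian channel, such concavity is known (Payaró and Palomar, 2009; Reeves et al., 2018). The closest result comes from spin glasses. Chen, Ho and Issa (2026, Proposition 5.5) prove that the expected log partition function of a Gaussian system with a transitive symmetry is concave in its covariance. Lemma 4 below is a variant of their result, with a prescribed marginal in place of the symmetry and a fractional moment in place of the logarithm. We derive it from the matrix Prékopa theorem of Raufi (2013). Our contribution is the additivity theorem and its consequences.

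## 3. Problem formulation

Logarithms are natural and alphabets are standard Borel. We write $\gamma$ for the standard normal law, or its density, in any dimension. A vector with this law is denoted by $Z$, and $\Phi$ is the normal distribution function. For a random vector $U$ with covariance $C_U$ and differential entropy $h(U)$, set

$$D(U)=D(P_U\|\gamma),\qquad \Delta(U)=\tfrac12\log\det(2\pi e\,C_U)-h(U).$$

Let $\iota(r)=-\frac12\log(1-r^2)$. Operators on $L^2(P_X)$ act coordinatewise on vector-valued functions, and $\langle f,a\rangle=E[f(X)\cdot a(X)]$. The identity is $\mathrm{Id}$.

### 3.1 Problem statement

An *embedding* of $X$ is a vector $U\in\mathbb R^k$, for any $k$, generated from $X$ and private randomness, with $E|U|^2<\infty$ and $h(U)>-\infty$. Since the normal law maximizes entropy,

$$s(U):=h(U)-\tfrac12\log\det\big(2\pi e\,E\,\mathrm{Cov}(U|Y)\big)\le I(U;Y)\le I(X;Y).$$

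We study

$$S(X;Y)=\sup_U s(U).$$

The first argument is the one that is embedded.

Let $V$ be a square-integrable vector generated from $Y$. Put $g(U,V)=\sum_j\iota(r_j)$, where the $r_j$ are the linear canonical correlations of $U$ and $V$. This is the mutual information of a Gaussian pair with the same covariance. Conditional expectation given $Y$ predicts $U$ at least as well as linear regression on $V$, so

$$g(U,V)-\Delta(U)\le s(U), \tag{2}$$

with equality for $V=E[U|Y]$. Painsky and Tishby maximize $g(U,V)$ over separately normal $U$ and $V$. By (2), their bound is at most $\min\{S(X;Y),S(Y;X)\}$.

Non-linear CCA diagonalizes the operator $Kf=E\big[E[f(X)|Y]\,\big|\,X\big]$, which satisfies $0\preceq K\preceq\mathrm{Id}$. For any operator in this range, define

$$\sigma(K)=\sup_U\Big\{\tfrac12\langle f,Kf\rangle-D(U)\Big\},\qquad f=E[U|X].$$

The function $\sigma$ is convex and monotone, and $\sigma(0)=0$.

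**Lemma 1.** *We have $S(X;Y)=\sigma(K)$. Moreover, if $[X]_N$ are increasingly fine finite quantizations that together determine $X$, then $S(X;Y)=\lim_N S([X]_N;Y)$.*

*Proof.* Let $\Sigma=E\,\mathrm{Cov}(U|Y)$. Since $\langle f,Kf\rangle=E|E[U|Y]|^2$,

$$\tfrac12\langle f,Kf\rangle-D(U)=h(U)-\tfrac k2\log2\pi-\tfrac12\operatorname{tr}\Sigma .$$

We have $\log\det\Sigma\le\operatorname{tr}\Sigma-k$, with equality at $\Sigma=\mathrm{Id}$. Hence the supremum of this expression over invertible linear images of $U$ is $s(U)$. This proves the first claim.

Clearly $S([X]_N;Y)\le S(X;Y)$. Given $U$, draw a new embedding from the law of $U$ given $[X]_N$. This preserves $D(U)$ and replaces $f$ by $E[f\,|\,[X]_N]$, which tends to $f$ in $L^2$. The second claim follows. ∎

## 4. The single-sample case

By Lemma 1, it suffices to treat a finite alphabet $\mathcal X$ with probabilities $p(x)>0$. The variable $Y$ remains arbitrary.

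### 4.1 Optimizing the embedding for fixed centers

For $a:\mathcal X\to\mathbb R^k$, define

$$\Lambda(a)=\sup_U\{E[U\cdot a(X)]-D(U)\},$$

$$\Theta(a)=\inf_{w\in\mathbb R^{\mathcal X}}\Big\{\log\int\max_x e^{w_x}\gamma(u-a(x))\,du-p\cdot w\Big\}.$$

The quantity $\Theta(a)$ is the order-$\infty$ information of Csiszár (1995) for the channel $x\mapsto a(x)+Z$. Taking $w=\log p$ shows that $\Theta(a)\le H(X)$.

We also need a smooth version of $\Lambda$. For $\alpha>1$, let

$$\Lambda_\alpha(a)=\sup_U\{E[U\cdot a(X)]-D(U)-I(U;X)/\alpha\},$$

so that $\Lambda-H(X)/\alpha\le\Lambda_\alpha\le\Lambda$. Let $A=(a(x)\cdot a(x'))_{x,x'}$ be the Gram matrix of $a$, and put

$$F(z)=\Big(\sum_xp(x)e^{\alpha z_x}\Big)^{1/\alpha},\qquad F_A(w)=E\,F(w+\zeta),\quad\zeta\sim N(0,A).$$

**Lemma 2.** *We have*

$$\Lambda_\alpha(a)=\min_w\{\log F_A(w)-p\cdot w\}=\min_w\{F_A(w)-p\cdot w\}-1,$$

*and $\Lambda(a)=\Theta(a)+\frac12\langle a,a\rangle$. In particular, these quantities depend only on $A$.*

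*Proof.* Write $z_x(u)=w_x+u\cdot a(x)$. Apply the Gibbs variational principle first to $X$ given $U$, and then to $U$:

$$E\,z_X(U)-\frac{I(U;X)}\alpha-D(U)\le E\log F(z(U))-D(U)\le\log F_A(w).$$

Both steps are equalities when

$$P_U(du)\propto F(z(u))\,\gamma(du),\qquad P(x|u)\propto p(x)e^{\alpha z_x(u)}. \tag{3}$$

The function $\log F_A(w)-p\cdot w$ is invariant under adding a constant to $w$. It is also at least $\max_xw_x-p\cdot w$ minus a constant, so it has a minimizer. At the minimizer its gradient vanishes, which says that the $X$-marginal of (3) is $p$. This proves the first formula. The second follows by optimizing over $c$ in $F_A(w+c\mathbf 1)=e^cF_A(w)$.

As $\alpha\to\infty$, $\log F(z)\to\max_xz_x$ uniformly. Completing the square and shifting $w_x$ by $|a(x)|^2/2$ gives the formula for $\Lambda$. ∎

### 4.2 Concavity in the Gram matrix

A $C^2$ map $M$ from $\mathbb R^N$ to positive definite $d\times d$ matrices is called *N-log-concave* if, for all $b_1,\dots,b_N\in\mathbb R^d$,

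$$\sum_{j,l}b_j^{T}(\partial_j\partial_lM)b_l-\Big|M^{-1/2}\sum_j(\partial_jM)b_j\Big|^2\le0. \tag{4}$$

**Theorem 3** (Raufi, 2013; see Cordero-Erausquin, 2019, Theorem 1). *If $M(w,y)$ is N-log-concave in $(w,y)$ and integrable in $y$ for each $w$, then $\int M(w,y)\,dy$ is N-log-concave in $w$.*

Property (4) is preserved by affine substitutions. It is also preserved by multiplication by $e^{-\varphi}$ for a smooth convex $\varphi$. Indeed, apart from the factor $e^{-\varphi}$, this only subtracts $\sum_{j,l}(\partial_j\partial_l\varphi)\,b_j^TMb_l\ge0$ from the left-hand side.

Let $U_a$ be the optimal embedding (3). Define

$$K_ab=E\big[E[b(X)|U_a]\,\big|\,X\big],\qquad L_a=(\alpha-1)(\mathrm{Id}-K_a).$$

The operator $L_a$ is positive semidefinite and annihilates constants.

**Lemma 4.** *The function $\Lambda_\alpha$ is concave in the Gram matrix. Its derivative at $a$ is the linear functional that sends the Gram matrix of $b$ to $\frac12\langle b,(\mathrm{Id}+L_a)b\rangle$.*

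*Proof.* For a matrix $B$ and a vector $v$, write $\partial_B=\sum B_{xx'}\partial_x\partial_{x'}$ and $\partial_v=\sum v_x\partial_x$. Put $y_x=p(x)e^{\alpha z_x}$ and $\pi=y/\sum_xy_x$. Then

$$\nabla^2F=F\cdot\big(\alpha\operatorname{diag}\pi-(\alpha-1)\pi\pi^T\big)\succ0. \tag{5}$$

For a positive definite Hessian $M=\nabla^2G$, condition (4) reads

$$\min_v\,(\partial_B-\partial_v)^2G\le0\quad\text{at every point, for every symmetric }B. \tag{6}$$

We first verify (6) for $G=F$. Fix a point, with coordinates $y^0$ and $\pi^0$. Set

$$B'=(\mathrm{Id}-\mathbf 1\pi^{0T})\,B\,(\mathrm{Id}-\pi^0\mathbf 1^T).$$

Then $B'y^0=0$, and $B=B'+\mathbf 1b^T+b\mathbf 1^T$ for some vector $b$. With $v_x=2b_x+\alpha B'_{xx}$,

$$\partial_B-\partial_v=\alpha^2\mathcal N+2\partial_b(\partial_{\mathbf 1}-1),\qquad \mathcal N=\sum_{x,x'}B'_{xx'}\,y_xy_{x'}\frac{\partial^2}{\partial y_x\partial y_{x'}}.$$

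These operators have constant coefficients in $z$, so they commute. Since $\partial_{\mathbf 1}F=F$, we get $(\partial_B-\partial_v)^2F=\alpha^4\mathcal N^2F$. With $\theta=1/\alpha\in(0,1)$,

$$\mathcal NF=\theta(\theta-1)\Big(\sum_x y_x\Big)^{\theta-2}y^TB'y .$$

The quadratic form and its gradient vanish at $y^0$. At that point, therefore,

$$\mathcal N^2F=2\theta(\theta-1)\Big(\sum_x y_x\Big)^{\theta-2}\sum_{x,x'}(B'_{xx'})^2y_xy_{x'}\le0 .$$

Thus $\nabla^2F$ is N-log-concave. Applying Theorem 3 to $\nabla^2F(w+A^{1/2}y)\gamma(y)$ shows that (6) holds for $G=F_A$.

Now move along a segment $A+tB$ of positive semidefinite matrices. Gaussian interpolation gives $\frac d{dt}F_{A+tB}=\frac12\partial_BF_{A+tB}$. By (5), the minimizer of $F_{A+tB}(w)-p\cdot w$ is unique and nondegenerate, so it is differentiable in $t$. Evaluating at this minimizer, with $G=F_{A+tB}$, we get

$$\frac{d\Lambda_\alpha}{dt}=\tfrac12\partial_BG,\qquad
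\frac{d^2\Lambda_\alpha}{dt^2}=\tfrac14\Big(\partial_B^2G-\big|(\nabla^2G)^{-1/2}\nabla\partial_BG\big|^2\Big).$$

The last bracket is the minimum in (6), so $\Lambda_\alpha$ is concave.

Finally, $G=1$ at the minimizer. If $B$ is the Gram matrix of $b$, then (3) and (5) give

$$\partial_BG=\alpha E|b(X)|^2-(\alpha-1)E\big|E[b(X)|U_a]\big|^2=\langle b,(\mathrm{Id}+L_a)b\rangle.\qquad∎$$

### 4.3 The formula

Let $\psi_1,\dots,\psi_r$ be the centered orthonormal eigenfunctions of $K$ with nonzero eigenvalues $\rho_1^2,\dots,\rho_r^2$. These are the non-linear canonical variables, and the $\rho_j$ are the canonical correlations.

**Theorem 5.** *If $X$ takes finitely many values, then*

$$S(X;Y)=\sup_{v_1,\dots,v_r\in\mathbb R^r}\Big\{\Theta\Big(\sum_j\psi_jv_j\Big)-\sum_j\frac{1-\rho_j^2}{2\rho_j^2}|v_j|^2\Big\}.$$

*The objective is a concave function of the positive semidefinite matrix $(v_i\cdot v_j)$.*

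*Proof.* For $a=v_0+\sum_j\psi_jv_j$,

$$\tfrac12\langle f,Kf\rangle=\max_{v_0,\dots,v_r}\Big\{\langle f,a\rangle-\tfrac12|v_0|^2-\tfrac12\sum_j\rho_j^{-2}|v_j|^2\Big\}.$$

Insert this in Lemma 1, exchange the two suprema and apply Lemma 2. The vector $v_0$ drops out because $\Theta$ is translation invariant. Only the Gram matrix of $v_1,\dots,v_r$ matters, so dimension $r$ suffices. Concavity follows from Lemma 4 as $\alpha\to\infty$. ∎

This value never exceeds the CCA bound $\sum_j\iota(\rho_j)$. To see this, assume all $\rho_j<1$ and let $Y'_j=\rho_j(1-\rho_j^2)^{-1/2}\psi_j(X)+Z_j$. Linear prediction shows that the operator of $(X,Y')$ dominates $K$. Hence

$$S(X;Y)\le S(X;Y')\le I(X;Y')\le\sum_j\iota(\rho_j).$$

### 4.4 Illustrative example

Let $X$ be uniform on $q$ symbols, with all $q-1$ canonical correlations equal to $\rho$. By concavity we may average the Gram matrix over permutations, so the centers form a regular simplex. By convexity and symmetry, $w=0$ is optimal in $\Theta$. The integral in $\Theta$ is then $q$ times the probability of correct decoding, and

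$$S(X;Y)=\sup_{t\ge0}\Big\{\log\big(q\,E[\Phi(Z+t)^{q-1}]\big)-\frac{(q-1)(1-\rho^2)}{2q\rho^2}t^2\Big\}.$$

For $q=2$ the assumption is automatic, and $h=t/\sqrt2$ gives (1). For $\rho<1$, an optimal $U$ has density proportional to $e^{h|u|}\gamma(u)$, with $X=\operatorname{sign}U$. As $\rho\to0$, we have $h\sim\sqrt{2/\pi}\,\rho^2$ and $S\sim\rho^2/\pi$.

The table gives values in nats for two uniform bits with correlation $\rho$.

| $\rho$ | Both sides normal, one sample: $\iota(2\rho/\pi)$ | $S$ | $I(X;Y)$ | CCA bound $\iota(\rho)$ |
|---|---|---|---|---|
| 0.20 | 0.008 | 0.013 | 0.020 | 0.020 |
| 0.50 | 0.053 | 0.088 | 0.131 | 0.144 |
| 0.80 | 0.150 | 0.278 | 0.368 | 0.511 |
| 0.95 | 0.228 | 0.503 | 0.576 | 1.164 |

## 5. The multi-sample case

### 5.1 Additivity

**Theorem 6.** *For any independent pairs $(X_1,Y_1),\dots,(X_n,Y_n)$,*

$$S(X^n;Y^n)=\sum_{i=1}^nS(X_i;Y_i).$$

The idea is to take the tangent to $\Lambda_\alpha$ at the product of the single-sample optimizers. By concavity, this tangent controls every joint transformation. We first work with finite alphabets, and write

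$$c(a)=\Lambda_\alpha(a)-\tfrac12\langle a,(\mathrm{Id}+L_a)a\rangle .$$

**Lemma 7.** *If $0\prec K\prec\mathrm{Id}$, then there is an $a$ with $\mathrm{Id}+L_a\preceq K^{-1}$ and $c(a)\le\sigma(K)$.*

*Proof.* Consider $J(a)=\Lambda_\alpha(a)-\frac12\langle a,K^{-1}a\rangle$ as a function of the Gram matrix. Completing the square gives $J\le\sigma(K)$. Since $\Lambda_\alpha(a)\le H(X)+\frac12\langle a,a\rangle$ and $K^{-1}\succ\mathrm{Id}$, the maximum of $J$ is attained.

At a maximizer, the derivative in every positive semidefinite direction is nonpositive. By Lemma 4, this says $\mathrm{Id}+L_a\preceq K^{-1}$. The derivative under rescaling is zero, so $\langle a,(\mathrm{Id}+L_a)a\rangle=\langle a,K^{-1}a\rangle$. Thus $c(a)=J(a)$. ∎

**Lemma 8.** *Let $X_1,\dots,X_n$ be independent. Let $a_i$ be a function of $x_i$, and let $L_i=L_{a_i}$ act on coordinate $i$. Suppose that $K\succ0$ and $\mathrm{Id}+\sum_iL_i\preceq K^{-1}$ on the product space. Then*

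$$\sigma(K)\le\sum_ic(a_i)+H(X^n)/\alpha .$$

*Proof.* Put $a(x^n)=(a_1(x_1),\dots,a_n(x_n))$. If $w$ is the sum of the individual minimizers, then (3) is a product law with the correct marginal. It is therefore optimal. Consequently,

$$\Lambda_\alpha(a)=\sum_i\Lambda_\alpha(a_i),\qquad K_a=\bigotimes_iK_{a_i},\qquad c(a)=\sum_ic(a_i).$$

The inequality $1-\prod_i\kappa_i\le\sum_i(1-\kappa_i)$ on $[0,1]^n$ gives $L_a\preceq\sum_iL_i$. By Lemma 4, every function $b$ on the product space satisfies

$$\Lambda_\alpha(b)\le c(a)+\tfrac12\langle b,(\mathrm{Id}+L_a)b\rangle\le\sum_ic(a_i)+\tfrac12\langle b,K^{-1}b\rangle .$$

Let $U$ be any embedding of $X^n$, let $f=E[U|X^n]$, and take $b=Kf$. Then

$$\langle f,Kf\rangle-D(U)-H(X^n)/\alpha\le\Lambda_\alpha(b)\le\sum_ic(a_i)+\tfrac12\langle f,Kf\rangle .$$

Rearranging proves the claim. ∎

*Proof of Theorem 6.* Concatenating embeddings gives "$\ge$". For the converse, Lemma 1 with product quantizers lets us assume that the $X_i$ are finite. The operator of the block is $\bigotimes_iK_i$.

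For $0<\varepsilon<1$, put $K_i^\varepsilon=(1-\varepsilon)K_i+\varepsilon^2\mathrm{Id}$. Then $0\prec K_i^\varepsilon\prec\mathrm{Id}$. Convexity of $\sigma$ and $\sigma(\mathrm{Id})\le H(X_i)$ give

$$\sigma(K_i^\varepsilon)\le\sigma(K_i)+\varepsilon^2H(X_i).$$

Choose $a_i$ by Lemma 7 for $K_i^\varepsilon$. The operators $L_i$ are positive semidefinite and act on different coordinates, so

$$\mathrm{Id}+\sum_iL_i\preceq\bigotimes_i(\mathrm{Id}+L_{a_i})\preceq\Big(\bigotimes_iK_i^\varepsilon\Big)^{-1}.$$

Apply Lemma 8 and let $\alpha\to\infty$. This gives $\sigma(\bigotimes_iK_i^\varepsilon)\le\sum_i\sigma(K_i^\varepsilon)$. Finally let $\varepsilon\to0$. As a supremum of affine functions, $\sigma$ is lower semicontinuous, which completes the proof. ∎

### 5.2 Restoring the normality constraint

The optimal embedding is usually not normal. It can be made normal by a random rotation of the block, provided both sides know the rotation. Random rotations are a standard Gaussianization device (Laparra et al., 2011). Here we account for their cost.

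Give both sides an independent seed $W$, uniform on $N$ values. This adds exactly $\log N$ to the mutual information, so we subtract that amount. For i.i.d. samples, define

$$G_1=\sup\frac{g(U,V)-\log N}n .$$

The supremum is over $n$, $N$, standard normal $U$ generated from $(X^n,W)$, and square-integrable $V$ generated from $(Y^n,W)$. Define $G_2$ in the same way, with $V$ also standard normal. The problem of Painsky and Tishby is the case $n=N=1$ of $G_2$.

**Theorem 9.** *We have $G_2\le G_1=S(X;Y)$. Moreover, for any embeddings $U$ of $X$ and $V$ of $Y$,*

$$G_2\ge g(U,V)-\max\{\Delta(U),\Delta(V)\}.$$

*Proof.* By (2) and Theorem 6, any admissible pair satisfies

$$g(U,V)\le nS(X;Y)+S(W;W)\le nS(X;Y)+\log N .$$

For the lower bounds we use soft covering (Han and Verdú, 1993; Cuff, 2013). Draw $N$ independent inputs to a channel and average their output laws. For every $t$, the expected total variation distance from the true output law is at most $P(i>t)+\frac12\sqrt{e^t/N}$, where $i$ is the information density.

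Normalize single-sample embeddings $U,V$ to have mean zero, identity covariances and diagonal cross-covariance $(r_j)$. Stack $n$ independent copies as the rows of matrices $\mathbf U$ and $\mathbf V$. Let $O$ be a uniform $n\times n$ orthogonal matrix, and let $\bar P$ be the law of $O\mathbf U$. The information density of the channel $O\mapsto O\mathbf U$ is

$$\log\frac{dP_{\mathbf U}}{d\gamma}(\mathbf U)-\log\frac{d\bar P}{d\gamma}(O\mathbf U).$$

The first logarithm is $n\Delta(U)+o(n)$ in probability. The second is at least $-\sqrt n$ with probability at least $1-e^{-\sqrt n}$. The same statements hold for $\mathbf V$.

Take $N=\lceil e^{nR}\rceil$ with $R>\max\{\Delta(U),\Delta(V)\}$. Soft covering gives rotations $O_1,\dots,O_N$ such that both $O_W\mathbf U$ and $O_W\mathbf V$ are within $o(1)$ of their rotation-invariant laws. Using private randomness, change $O_W\mathbf U$ with probability $o(1)$ into a matrix $\mathbf U'$ with law $\bar P$. With a private standard normal matrix $\mathbf Z$ of the same size, set

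$$\tilde{\mathbf U}=\mathbf U'(\mathbf U'^T\mathbf U')^{-1/2}(\mathbf Z^T\mathbf Z)^{1/2}.$$

By the polar decomposition, $\tilde{\mathbf U}$ is exactly standard normal. Construct $\tilde{\mathbf V}$ in the same way.

The law of large numbers gives $\frac1n\sum_i\tilde{\mathbf U}_{ij}\tilde{\mathbf V}_{ij}\to r_j$ in probability. Uniform integrability gives convergence of the expectations. The singular values of a matrix weakly majorize the absolute values of its diagonal, and $\iota$ is convex and increasing on $[0,1)$. Hence

$$\liminf_n\frac1n\,g(\tilde{\mathbf U},\tilde{\mathbf V})\ge g(U,V),$$

which proves the bound on $G_2$.

For $G_1$, take $V=E[U|Y]$, normalized on its affine span, and use $O_W\mathbf V$ without correction. Then $R>\Delta(U)$ suffices. The equality case of (2) gives $G_1\ge s(U)$. ∎

### 5.3 When all the information is captured

Assume that $I(X;Y)<\infty$. Let $C$ be the maximal variable that is a function both of $X$ and of $Y$ (Gács and Körner, 1973). It is discrete, since $H(C)\le I(X;Y)$.

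We call $X$ a *Gaussian observation* of $Y$ if there are maps $\xi,b$ into $\mathbb R^d$, with $0\le d\le\infty$ and $|b(Y)|<\infty$, such that

$$\xi(X)=b(Y)+Z,\qquad Z\text{ is independent of }Y,\qquad X-\xi(X)-Y.$$

The distribution of $b(Y)$ is unrestricted.

**Theorem 10.** *We have $S(X;Y)=I(X;Y)$ if and only if $X$ is a Gaussian observation of $Y$ given each value of $C$. For every other source, all block embeddings lose at least the fixed amount $I(X;Y)-S(X;Y)>0$ per sample.*

*Proof.* The last statement follows from the first and Theorem 6.

*Sufficiency.* Label the values of $C$ by integers. Let $U=(\xi_1,\dots,\xi_k,\ tC+Z_0)$, padded with private normal noise when $d<k$. Given $Y$, this vector is normal with identity covariance. Also $I(U;Y)\to I(X;Y)$ as $t\to\infty$ and then $k\to\infty$.

To obtain a finite second moment, fold each coordinate into $[-\tau,\tau]$ by repeated reflection, and call the result $U_\tau$. Folding is 1-Lipschitz, so conditional variances remain at most one. Therefore

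$$s(U_\tau)\ge I(U_\tau;Y)-\big(h(U|Y)-h(U_\tau|Y)\big).$$

The bracket is at most the entropy, given $Y$, of the reflected cube that contains $U$. It tends to zero by bounded convergence. Lower semicontinuity gives $\liminf_\tau I(U_\tau;Y)\ge I(U;Y)$.

*Necessity.* Take embeddings with $E\,\mathrm{Cov}(U|Y)=\mathrm{Id}$ and $\delta=I(X;Y)-s(U)\to0$. Put

$$m(y)=E[U|Y=y],\qquad r=\frac{dP_{XY}}{d(P_X\otimes P_Y)},\qquad q(u,y)=\frac{\gamma(u-m(y))}{E\gamma(u-m(Y))}.$$

The average divergence of $P_{U|Y}$ from $N(m(Y),\mathrm{Id})$ is $I(U;Y)-s(U)\le\delta$. Cross-entropy dominates entropy, so $E\log q(U,Y)\ge s(U)$. Thus

$$E\log\frac{r(X,Y)}{q(U,Y)}\le\delta .$$

Both $r$ and $q$ are probability densities with respect to $P_{XU}\otimes P_Y$. By Pinsker's inequality, their $L^1$ distance tends to zero. If $Y_1,\dots,Y_l$ are fresh independent copies of $Y$, it follows that

$$\frac{q(U,Y_j)}{q(U,Y)}-\frac{r(X,Y_j)}{r(X,Y)}\to0\quad\text{in probability}.$$

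Given $Y$, we may replace $U$ by $m(Y)+Z$ at a vanishing cost in total variation. The first ratio then becomes $\exp(Z\cdot d_j-|d_j|^2/2)$, where $d_j=m(Y_j)-m(Y)$.

Write $P_y=P_{X|Y=y}$. After passing to a subsequence, for almost every $(y,y_1,\dots,y_l)$, the law of $(r(X,y_j)/r(X,y))_j$ under $P_y$ is a weak limit of these lognormal laws. Along a further subsequence each $|d_j|$ converges in $[0,\infty]$. An infinite limit makes the ratio zero, so $P_{y_j}$ and $P_y$ are singular. A finite limit makes the ratio positive with mean one, so the two laws are equivalent. The logarithms of the positive ratios are jointly normal.

Two conditionally independent draws of $Y$ given $X$ have density $\int r(x,y)r(x,y')\,dP_X(x)$ with respect to $P_Y\otimes P_Y$. This density vanishes on singular pairs. Hence the set $\{x:r(x,Y)>0\}$, taken modulo null sets, is almost surely determined by $X$. Given this set, the joint law is equivalent to the product of its marginals, so no further common variable exists. The set therefore represents $C$.

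Fix a value of $C$ and a typical $y_0$ with that value. Let $\ell_y\in L^2(P_{y_0})$ be the centered version of $\log(dP_y/dP_{y_0})$. Draw $y_1,y_2,\dots$ independently from this class. Almost surely, the closed span of the $\ell_{y_j}$ is a Gaussian Hilbert space. By separability, it contains $\ell_y$ for almost every $y$ in the class. Choose an orthonormal basis $(\xi_j)$ and write $\ell_y=\sum_jb_j(y)\xi_j$. Then

$$\frac{dP_y}{dP_{y_0}}=\exp\Big(\sum_jb_j(y)\xi_j-\tfrac12|b(y)|^2\Big).$$

Thus $\xi(X)$ is sufficient, and the Cameron–Martin formula gives $\xi(X)=b(Y)+Z$. ∎

### 5.4 The correlation objective

The algorithms of Painsky and Tishby maximize the sum of correlations. With the dimension left free, this objective is

$$Q(X;Y)=\sup E[U\cdot V],$$

where $U$ and $V$ are standard normal embeddings of $X$ and $Y$ with a common dimension. Unlike $S$, it is not always additive.

Let $\xi(q)=\sum_{d\ge1}c_dq^d$ be a nonzero polynomial with $c_d\ge0$. Consider the centered Gaussian process on $\{\pm1\}^n$ with covariance $n\xi(x\cdot x'/n)$. Its expected maximum, divided by $n$, converges to the ground state energy $\mathcal P(\xi)$ given by the Parisi formula (Panchenko, 2014; Auffinger and Chen, 2017).

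**Theorem 11.** *Let $X$ and $Y$ be conditionally i.i.d. given a latent variable, with maximal correlation $\rho$.*

*(a) If $\rho\le1/2$, then $Q(X^n;Y^n)=nQ(X;Y)$ for all $n$.*

*(b) If $X$ and $Y$ are uniform bits and $0<\rho<1$, then*

$$\lim_n\frac{Q(X^n;Y^n)}n=\sup_\xi\frac{\mathcal P(\xi)^2}{\xi(1/\rho)}.$$

*This exceeds $Q(X;Y)=2\rho/\pi$ exactly when $\rho>1/2$.*

*Proof.* The operator $\Gamma f=E[f(Y)|X]$ is positive semidefinite. By the Cauchy–Schwarz inequality, $Q=\sup\langle f,\Gamma f\rangle$ over $f=E[U|X]$ with $U$ standard normal. We use Talagrand's inequality (1996): any $U$ can be coupled to a standard normal $U'$ with $E|U-U'|^2\le2D(U)$.

(a) Quantize as in Lemma 1, so that the alphabet is finite. For $\tau\ge2$, let $\Gamma_\tau$ fix constants and equal $(1-\frac1\tau)\Gamma+\frac1{2\tau}\mathrm{Id}$ on centered functions. On centered functions, $0\prec\Gamma_\tau\preceq\frac12\mathrm{Id}$. Lemma 7 gives an $a$ with

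$$\mathrm{Id}+L_a\preceq\tau\Gamma_\tau^{-1},\qquad c(a)\le\sigma(\Gamma_\tau/\tau).$$

Decompose the product space into tensor products of constants and centered functions. On a summand whose centered factors form a set $E$ of size $d\ge1$,

$$\mathrm{Id}+\sum_{i\in E}L_i\preceq\tau\sum_{i\in E}(\Gamma_\tau^{-1})_i\preceq\tau\,d\,2^{1-d}(\Gamma_\tau^{\otimes n})^{-1}\preceq\tau(\Gamma_\tau^{\otimes n})^{-1}.$$

The resulting bound also holds on constants. Lemma 8, with $\alpha\to\infty$, gives

$$\langle f,\Gamma_\tau^{\otimes n}f\rangle\le2\tau n\,\sigma(\Gamma_\tau/\tau) \tag{7}$$

for every standard normal embedding of the block.

Let $Q_\tau$ be the single-sample value with $\Gamma_\tau$ in place of $\Gamma$. Bessel's inequality gives $Q_\tau\le Q+|\mathcal X|/(2\tau)$. By Talagrand's inequality, any single-sample embedding has $\langle f,\Gamma_\tau f\rangle^{1/2}\le\sqrt{Q_\tau}+\sqrt{2D(U)}$. Hence

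$$2\tau\sigma(\Gamma_\tau/\tau)\le\max_x\big\{(\sqrt{Q_\tau}+x)^2-\tau x^2\big\}=\frac{\tau Q_\tau}{\tau-1}.$$

Letting $\tau\to\infty$ in (7) proves "$\le$". Concatenation proves "$\ge$".

(b) Let $\Lambda_0(a)=\sup E[U\cdot a(X^n)]$ over standard normal $U$. Talagrand's inequality gives

$$0\le\tau\Lambda(a/\tau)-\Lambda_0(a)\le\frac{\langle a,a\rangle}{2\tau},$$

so $\Lambda_0$ is concave in the Gram matrix. Completing the square,

$$Q(X^n;Y^n)=\sup_a\{2\Lambda_0(a)-\langle a,(\Gamma^{\otimes n})^{-1}a\rangle\}.$$

We may therefore average the Gram matrix over sign changes and permutations. After removing its constant part, it has the form

$$n\sum_{d\ge1}c_d\binom nd^{-1}\sum_{|E|=d}\ \prod_{i\in E}x_ix_i',\qquad c_d\ge0 .$$

The penalty is $n\sum_dc_d\rho^{-d}$. The maximizer of the corresponding Gaussian process is uniform when ties are broken at random. Thus $\Lambda_0$ is the expected maximum of this process.

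Terms of total weight $c$ contribute at most $n\sqrt{2c\log2}$ to the expected maximum. So the coefficients may be confined to a bounded set, and discarding degrees above $d_0$ costs at most $2n\rho^{d_0}\log2$. For bounded degree, the covariance is $n\xi(x\cdot x'/n)+O(1)$.

If the increment variances of two centered Gaussian processes on $N$ points differ by at most $\eta$, their expected maxima differ by at most $\sqrt{\eta\log N}$ (Chatterjee, 2005). This makes the $O(1)$ term negligible and gives equicontinuity in the coefficients. The limit is therefore $\sup_\xi\{2\mathcal P(\xi)-\xi(1/\rho)\}$. Optimizing the scale of $\xi$ gives the stated formula.

For one bit, $|E[UX]|\le\mu:=\sqrt{2/\pi}$, with equality for $X=\operatorname{sign}U$. Thus $Q(X;Y)=\mu^2\rho$. For two bits take $a=(x_1,x_2,tx_1x_2)$. Conditioning on the sign of $Z_1Z_2Z_3$ gives

$$\Lambda_0(a)=2\mu+E\big(t|Z_3|-\min(|Z_1|,|Z_2|)\big)_+=2\mu+\mu t^2+o(t^2).$$

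Consequently,

$$Q(X^2;Y^2)\ge\frac{\Lambda_0(a)^2}{2/\rho+t^2/\rho^2}=2\mu^2\rho\Big(1+\big(1-\tfrac1{2\rho}\big)t^2+o(t^2)\Big).$$

For $\rho>1/2$ and small $t$, this exceeds $2Q(X;Y)$. Concatenation and part (a) complete the proof. ∎

### 5.5 Illustrative examples

We first revisit two models of Painsky and Tishby. In their exponential model, $X$ given $Y=y$ is uniform on $[0,y]$, before the invertible scrambling. These laws are neither equivalent nor singular. In their Gaussian mixture model, the likelihood ratios between the laws of $X$ given $Y$ are bounded and nonconstant, so they are not lognormal. By Theorem 10, both models lose information at a positive rate at every block length.

Next we give a non-Gaussian source whose two-sided limit $G_2$ is determined exactly. Let $Y$ be $N(0,\varepsilon^2)$ conditioned to lie in $[-1,1]$, and let $X=\pm1$ satisfy $E[X|Y]=Y$. Then $\rho^2=EY^2\sim\varepsilon^2$. Take $V=Y$ and the optimal $U$ of Section 4.4, so that $g(U,V)-\Delta(U)=S(X;Y)$.

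A second-order expansion gives $\Delta(U)\sim\frac12(1-3/\pi)h^2$, which is of order $\varepsilon^4$. On the other hand, $\Delta(V)\le-\log P(|\varepsilon Z|\le1)$ is exponentially small in $\varepsilon^{-2}$. For small $\varepsilon$, Theorem 9 therefore shows that $G_2$ equals (1). The captured fraction of the information tends to $2/\pi$ as $\varepsilon\to0$.

## 6. Gaussian lower bounds for the Information Bottleneck curve

Let $\mathrm{GIB}_{U,V}(R)$ be the IB curve of a Gaussian pair with the covariance of $(U,V)$. It increases to $g(U,V)$ as $R\to\infty$. Our results determine the height that lower bounds built from such curves can reach.

**Proposition 12.** *Let $V$ be an embedding of $Y^n$, and let $U$ be a square-integrable vector generated from $X^n$. Then*

$$\frac{\mathrm{GIB}_{U,V}(nR)-\Delta(V)}n\le\min\{\mathrm{IB}(R),\,S(Y;X)\}.$$

*The supremum of the left-hand side over $R$, $U$ and $V$ equals $S(Y;X)$, already for $n=1$.*

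*Proof.* The Gaussian curve is attained by an encoder $T=BU+Z$ (Chechik et al., 2005). Apply this encoder to the actual $U$. By the maximum entropy property, $I(T;X^n)\le I(T;U)\le nR$. The same property gives

$$I(T;Y^n)\ge I(T;V)\ge g(T,V)-\Delta(V).$$

The IB curve of the block is $n\,\mathrm{IB}(\cdot/n)$ (Witsenhausen and Wyner, 1975), which proves the first bound. The second follows from (2) and Theorem 6, with $X$ and $Y$ exchanged. For the last claim, take $U=E[V|X]$ and let $R\to\infty$. ∎

For separately normal $U$ and $V$, the left-hand side is the curve of Painsky and Tishby. At every block length, that curve stays at or below $\min\{S(X;Y),S(Y;X)\}$, while the true curve rises to $I(X;Y)$.

## 7. Discussion and conclusion

In this work we determine how much mutual information the Shannon lower bound can certify after an arbitrary transformation of the data. The answer is additive, and it depends on $Y$ only through the non-linear CCA operator. On a finite alphabet it is given by a concave program, so every local optimum in the Gram matrix is global. General alphabets follow by quantization. Capturing all the information requires Gaussian noise, but it does not require a Gaussian signal.

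Two questions remain open. When both variables must be normal, we obtain a general upper bound and an exact value for some seeded problems, but no general formula. Theorem 11 suggests that such a formula may involve spin glass quantities. For the IB curve, we determine the height of the best Gaussian bound, but not its value at each finite rate.
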